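# Bagged CART with Slowly Growing Node Size: Consistency Without Structural Assumptions on the Mean, and Conditional Coverage of Forest Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-bag prediction intervals are known to have correct conditional coverage under homoscedastic errors, provided that the forest is consistent. For greedy trees, consistency has been proved only under structural conditions on the regression function or after changes to the algorithm. We study Breiman's algorithm unchanged, with bootstrap samples, unconstrained CART splits and the usual *nodesize* stopping rule. We assume a fixed number of predictors with a density bounded above and below on a cube, bounded conditional second moments, and a noise condition: nearby conditional response distributions share a nondegenerate component.

When all predictors are tried at each node and *nodesize* tends to infinity slowly enough, we prove that the forest is $L^1$ consistent for every bounded measurable regression function. If that function and the predictor density are Hölder, any diverging *nodesize* of order $n^{o(1)}$ works. At a random test point, out-of-bag intervals then have asymptotically correct conditional coverage under continuous homoscedastic errors. So do quantile regression forest intervals for continuous responses, without homoscedasticity. When fewer predictors are tried, we obtain consistency and the out-of-bag result under an additional impurity-decrease condition, for any diverging *nodesize* of order $o(n)$.

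**Keywords:** CART; conditional coverage; end-cut preference; out-of-bag prediction errors; quantile regression forests.

## 1 Introduction

Random forests (Breiman, 2001) are a routine tool for prediction, and a single fitted forest also supplies prediction intervals. Zhang, Zimmerman, Nettleton and Nordman (2020) add quantiles of the out-of-bag (OOB) errors to the forest prediction. Meinshausen (2006) uses the forest weights to estimate conditional quantiles, a method known as the quantile regression forest (QRF).

To be specific, let the training set $\mathcal C_n$ consist of $n$ independent copies of a predictor-response pair $(X,Y)\sim\mathbb G$, and let $(X,Y)$ itself be an independent test case. A user wants an interval that covers $Y$ with probability near $1-\alpha$, given $\mathcal C_n$ and $X$. Zhang et al. prove this for OOB intervals under homoscedastic errors, assuming in their condition (c.4) that the forest is consistent. They point out that consistency proofs were available only for simplified algorithms. Later work has removed the consistency assumption from guarantees that average over $X$. Our aim is to prove consistency, and hence coverage given $X$, for the algorithm that they describe.

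There are two obstacles. First, greedy splitting can miss signal. In a checkerboard, for example, no single split reduces the population impurity. Existing theorems exclude such functions or force the tree to split in every direction. Second, *nodesize* only decides which nodes may be split. It places no lower bound on the size of a leaf. Since CART favors cuts near the edge of a node, a tree might break most of the predictor space into tiny leaves, however large *nodesize* is.

We show that noise in the response removes the second obstacle, and also the first when all predictors are tried. Under conditions (a.1)–(a.3) below, the argument has three parts.

1. In a node dominated by noise, there are hyperplanes that the tree can pass only by making a split of bounded gain. We call them barriers.
2. A tree that removes only thin slices must pass barriers. At those moments some thicker slice would have had a larger gain. Hence a typical test point does not fall from a large node into a tiny one.
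3. Until a tree cuts inside an interval of some predictor, its shape does not depend on the order of the cases within that interval. Each split of bounded gain, at a new scale, gives the interval a fresh chance to win. Hence no interval is ignored indefinitely.

A geometric lemma makes these local arguments valid for nodes chosen from the data, without the usual loss of a factor $\log n$.

Section 2 defines the algorithm and the intervals. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 lists what remains open. All proofs are in the Supplemental Materials.

## 2 Constructing the Forest and Its Intervals

### 2.1 The Random Forest Algorithm

We use the algorithm in Section 2.1 of Zhang et al. (2020), writing $k=k_n$ for *nodesize*. There are $p$ predictors, and the root node is $[0,1]^p$.

1. Draw $n$ cases from $\mathcal C_n$ with replacement. Cases drawn at least once are *in-bag*, and all node sizes and averages count multiplicities.
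2. A node is a leaf if it holds at most $k$ cases, or if its responses or its predictor vectors are all equal.
3. At any other node, draw *mtry* of the $p$ predictors at random. Among all cuts midway between consecutive values of a drawn predictor, choose the one with the largest *gain*, meaning the largest reduction in the residual sum of squares. For definiteness, ties go to the predictor drawn first and then to the smallest threshold.
4. Grow $B$ such trees, independently given $\mathcal C_n$.

The choice *mtry* $=p$ gives bagged CART. We write $L(x)$ for the leaf of a single tree that contains $x$.

### 2.2 Predictions and Weights

A tree predicts the average response in $L(x)$. Averaging over trees gives $\hat m_n(x)=\sum_i w_i(x)Y_i$, with nonnegative weights that sum to one. The same weights give
$$\hat H_n(y\mid x)=\sum_i w_i(x)I(Y_i\le y),$$
which estimates $H(y\mid x)=\mathbb P(Y\le y\mid X=x)$.

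### 2.3 Prediction Intervals

Let $\hat Y_{(i)}$ be the average prediction at $X_i$ of the trees that omit case $i$, or zero if there are none. Let $D_{[n,\gamma]}$ be the empirical $\gamma$ quantile of the errors $D_i=Y_i-\hat Y_{(i)}$. The OOB interval is
$$\big[\hat m_n(X)+D_{[n,\alpha/2]},\ \hat m_n(X)+D_{[n,1-\alpha/2]}\big].$$
Its symmetric version is centered at $\hat m_n(X)$, with half-width equal to the $1-\alpha$ quantile of the $|D_i|$. The QRF interval runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat H_n(\cdot\mid X)$.

## 3 Asymptotic Properties

Throughout, $p$, *mtry* and $\mathbb G$ are fixed, and $m(x)=\mathbb E(Y\mid X=x)$. Our conditions are as follows.

**(a.1)** The cases are iid, and $X$ has a density $f$ on $[0,1]^p$ that is bounded away from zero and infinity.

**(a.2)** $\sup_x\mathbb E(Y^2\mid X=x)<\infty$.

**(a.3)** There are $\kappa>0$, a partition of $[0,1]^p$ into congruent dyadic cubes $U$, and probability measures $\nu_U$, none a point mass, such that $\mathbb P(Y\in\cdot\mid X=x)\ge\kappa\nu_U$ for $x\in U$.

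Condition (a.3) says that there is noise everywhere, although it may be arbitrarily weak. Conditions (a.2) and (a.3) hold for every bounded measurable $m$ when $Y=m(X)+e$ and the independent error has finite variance and a positive continuous density. They still hold if $e$ is multiplied by a measurable function of $X$ that is bounded away from zero and infinity. They also cover binary responses whose success probability stays away from zero and one.

The first theorem concerns estimation within leaves.

**Theorem 1.** *Assume (a.1)–(a.3), let mtry be arbitrary, and let $k_n\to\infty$. Then the number of cases in $L(X)$ tends to infinity in probability. Moreover, let $\psi$ satisfy $\sup_x\mathbb E\{\psi(Y)^2\mid X=x\}<\infty$. Let $\hat\psi(x)$ and $\bar\psi(x)$ be the in-bag and population averages of $\psi(Y)$ over $L(x)$. Then*
$$\mathbb E|\hat\psi(X)-\bar\psi(X)|\to0.$$

No rate of growth is required of $k_n$, although the same responses choose the splits and form the averages.

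The second theorem concerns the shape of the leaves. Define
$$\omega(h)=\inf_{g_1,g_2}\big\{\|mf-g_1\|_2+\|f-g_2\|_2+h\,\mathrm{Lip}(g_1)+h\,\mathrm{Lip}(g_2)\big\},$$
where the infimum is over Lipschitz functions on the cube. These are dense in $L^2$, so $\omega(h)\to0$ as $h\to0$. If $m$ and $f$ are Hölder, or piecewise Hölder on finitely many boxes, then $\omega(h)=O(h^\tau)$ for some $\tau>0$.

**Theorem 2.** *Assume (a.1)–(a.3). There is a sequence $\bar k_n\to\infty$, depending on $\mathbb G$, such that if $k_n\le\bar k_n$, then the mtry shortest sides of $L(X)$ tend to zero in probability. If $\omega(h)=O(h^\tau)$ for some $\tau>0$, the same conclusion holds whenever $\log k_n=o(\log n)$. In particular, in either case, when mtry $=p$,*
$$\operatorname{diam}L(X)\xrightarrow{P}0.$$

Theorem 2 includes fixed values of *nodesize*. It applies even to predictors that never show any marginal signal.

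We call $k_n$ *slowly growing* if $k_n\to\infty$ and one of the two hypotheses on $k_n$ in Theorem 2 holds. For *mtry* $<p$ we use one further condition.

**(a.4)** For each $\epsilon>0$ there is $\delta>0$ with the following property. Every box $A$ with $\operatorname{Var}\{m(X)\mid X\in A\}\ge\epsilon$ has an axis-parallel split that explains at least $\delta$ of this conditional variance.

This is a qualitative weakening of the sufficient impurity decrease condition of Chi et al. (2022).

**Theorem 3.** *Assume (a.1)–(a.3) and one of the following:*

*(A) mtry $=p$, and $k_n$ is slowly growing;*

*(B) mtry is arbitrary, (a.4) holds, $k_n\to\infty$ and $k_n/n\to0$.*

*Then, for any sequence of numbers of trees, $\mathbb E|\hat m_n(X)-m(X)|\to0$.*

Part (A) is the main result. It asks nothing of $m$ beyond the boundedness implied by (a.2). Because it holds for all sufficiently slow sequences, it also shows that the limiting error of bagged CART with fixed *nodesize* $k$ vanishes as $k\to\infty$.

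For an interval $\mathcal I$, let $\mathrm{cov}_n(X)$ be the probability that $Y\in\mathcal I$, given $\mathcal C_n$, the forest and $X$. This is the Type IV coverage of Zhang et al., evaluated at the test point.

**Corollary 1.** *Assume the conditions of Theorem 3, and let $B\to\infty$. Suppose that $Y=m(X)+e$, where $e$ is independent of $X$ and has a continuous distribution function $F$. Then, for each $\alpha\in(0,1)$, both OOB intervals satisfy*
$$\mathbb E\,|\mathrm{cov}_n(X)-(1-\alpha)|\to0. \tag{1}$$

By Jensen's inequality, (1) gives the same convergence for the three other coverage types: marginal, given $\mathcal C_n$, and given $X$.

**Corollary 2.** *Assume (a.1)–(a.3) and (A), and let $H(\cdot\mid x)$ be continuous for every $x$. Then*
$$\sup_y|\hat H_n(y\mid X)-H(y\mid X)|\xrightarrow{P}0,$$
*and the QRF interval satisfies (1).*

Corollary 2 allows heteroscedasticity. The splitting criterion compares only means, yet the forest eventually learns the whole conditional distribution.

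## 4 Alternative Approaches and Earlier Work

### 4.1 Coverage Averaged over the Predictors

Kim, Xu and Barber (2020) obtain marginal coverage for a modified OOB interval. Wang, Wu and Nettleton (2023) treat the OOB interval itself, using the stability of bagging (Soloff, Barber and Willett, 2024). Stability also gives coverage conditional on the training set (Amann, Leeb and Steinberger, 2023; Liang and Barber, 2023). These results need no consistency, but they do not control coverage given $X$.

### 4.2 Consistency of Trees and Forests

The classical theorem of Breiman et al. (1984, Chapter 12) assumes that leaf diameters shrink and that leaves hold many more than $\log n$ cases. Theorems 1 and 2 derive substitutes for these assumptions from the algorithm. Meinshausen (2006) and Wager and Athey (2018) instead require balanced splits and a positive chance of splitting on every predictor. The latter also use separate responses for splitting and averaging. Wager and Walther (2015) control adaptively chosen leaves by imposing balance and a growing minimum leaf size.

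For unconstrained CART splits, Scornet, Biau and Vert (2015) and Klusowski and Tian (2024) treat additive regression functions. Chi et al. (2022) and Mazumder and Wang (2023) assume sufficient impurity decrease, and Elie-Dit-Cosaque and Maume-Deschamps (2022) use a related structural class. Our bound on the approximation error in case (B) follows the argument used in this literature. The new element in that case is the *nodesize* rule. To our knowledge, Theorem 3(A) is the first consistency theorem for unconstrained CART splits on continuous predictors that imposes no structure on a bounded regression function.

### 4.3 Negative Results

Biau, Devroye and Lugosi (2008) describe a noiseless classification problem on which greedy forests fail. Condition (a.3) excludes it. Cattaneo, Klusowski and Tian (2022) show that end cuts can make trees very inaccurate at particular points, whereas our results concern a random point. The preprint *Inconsistency of Deep Random Forests* (2026) gives an example of asymptotic bias when the node size stays fixed.

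## 5 Concluding Remarks

Under (a.1)–(a.3), the consistency assumption behind OOB intervals can be proved for bagged CART with slowly growing *nodesize*. The same analysis justifies QRF intervals without constraints on the splits.

Several questions remain. For *mtry* $<p$, we prove only that *mtry* sides of a leaf shrink, and we do not know whether (a.4) can be dropped. We do not obtain exact limiting coverage for fixed *nodesize*, or coverage at every fixed $x$. Finally, the proof gives no useful rate. The chance that noise produces a needed split is bounded below at each of many scales, but our bound is very small.

---

# Supplemental Materials

Section S.1 introduces notation and states seven lemmas. Section S.2 proves the main results, and Section S.3 proves the lemmas.

## S.1 Notation and Lemmas

We study one tree grown from $n$ cases and $n'\in\{n,n+1\}$ bootstrap draws. The second value covers OOB trees. Since $f$ is bounded, we may take the test point $X$ to be uniform on the cube when proving Theorems 1 and 2 and the lemmas. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\mathbb G$ and $p$. Volume is written $|\cdot|$.

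**Background cases.** After reducing $\kappa$, we may assume that each $\nu_U$ has bounded support. With $\kappa'=\kappa\inf f$, the law $\mathbb G$ has $\kappa'\,dx\,\nu_U(dy)$ as a mixture component. We label the cases drawn from this component *background cases*.

For each $U$, fix two sets of positive $\nu_U$-measure that are at distance at least $2c_0$, where $c_0>0$. Background cases with responses in these sets form two *types*. For any real $\mu$, all cases in $U$ of one of the two types satisfy $|Y_i-\mu|\ge c_0$.

**Gains.** Let $M_i$ be the bootstrap multiplicity of case $i$, and put
$$W(A)=\sum_{X_i\in A}M_i,\qquad S(A)=\sum_{X_i\in A}M_iY_i.$$
If a node $P$ with mean $\mu=S(P)/W(P)$ is split into $A_1$ and $A_2$, the gain is
$$\Gamma=\{S(A_1)-\mu W(A_1)\}^2\Big\{\frac1{W(A_1)}+\frac1{W(A_2)}\Big\}=\min_u\sum_{l=1}^2\frac{\{S(A_l)-uW(A_l)\}^2}{W(A_l)}.\tag{S.1}$$
Suppose that predictor $j$ is drawn at $P$ and that the chosen split has gain $\Gamma$. Then the part $A$ of $P$ to the left of any hyperplane $x_j=z$ satisfies
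$$|S(A)-\mu W(A)|\le\sqrt{\Gamma\,W(A)}.\tag{S.2}$$
If $A$ contains none or all of the cases of $P$, the left side is zero.

**The Poisson model.** In this model the cases form a Poisson process of intensity $n\mathbb G$, and their multiplicities are independent Poisson$(n'/n)$ variables. The total variation distance between Binomial$(n,q)$ and Poisson$(nq)$ is at most $q$ (Barbour and Hall, 1984). Apply this first to the number of cases in a set $A$, and then to the number of bootstrap draws that hit them. For the unordered collection of cases in $A$, with their labels and multiplicities, we get
$$d_{TV}(\text{actual model},\ \text{Poisson model})\le C|A|.\tag{S.3}$$

**Fluctuations.** For a box $A$, let
$$\Delta(A)=\sup_{\text{boxes }A'\subset A}\Big\{\Big|S(A')-n'\!\int_{A'}mf\Big|+\Big|W(A')-n'\!\int_{A'}f\Big|\Big\}.$$
For a VC class of functions with envelope $\xi$, the expected supremum of the centered sums of $n$ iid terms is at most $C(n\mathbb E\xi^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). In the actual model, apply this to the bootstrap given the sample, and then to the sample. In the Poisson model, condition on the total number of cases. By (a.2), both models satisfy
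$$\mathbb E\Delta(A)\le C\sqrt{n|A|}.\tag{S.4}$$

**Shapes and levels.** A box has *shape* $(a_1,\dots,a_p)$ if its $j$th side has length in $(2^{-a_j-1},2^{-a_j}]$ for each $j$, where the $a_j$ are integers. Its *level* is $d=\sum_ja_j$, so its volume lies in $(2^{-d-p},2^{-d}]$. Put $N_d=n2^{-d}$.

Along the path from the root to $L(x)$, each split increases at most one coordinate of the shape. Filling in the intermediate shapes gives a lattice path with unit steps. For each $d$ up to the level of $L(x)$, let $R_d(x)$ be the dyadic box that contains $x$ and whose shape is the point of level $d$ on this path. These boxes are nested. Any event that mentions $R_d(X)$ includes the requirement that it is defined.

Let $R^*$ be the concentric fivefold enlargement of a dyadic box $R$, intersected with the cube. A node of level $d$ that contains $x$ lies in $R_d(x)^*$.

For a fixed $d$, call a node *large* if its level is less than $d$, and *small* otherwise. A *chain* is a maximal sequence of large nodes of the same shape, in which each node after the first is the only large child of its predecessor.

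**Lemma 1.** *Every tree has at most $C2^d$ chains, and $R_d(x)$ takes at most $C2^d$ values as $x$ varies.*

**Lemma 2.** *For each dyadic box $R$ of level $d$, let $\mathcal E(R)\subset R$ be a random set determined by the unordered cases in $R^*$, with their labels and multiplicities. Suppose that $\mathbb E|\mathcal E(R)|\le\epsilon|R|$ for all $R$. Then*
$$\mathbb P\{X\in\mathcal E(R_d(X))\}\le C\epsilon^{1/4}.$$

**Lemma 3.** *Let $q\ge2$ be an integer such that $2^{-q}$ is at most the side of the cubes $U$, and let $K\ge1$. Outside an event of probability $C_qe^{-c_qK}$, every box $R=R_d(X)$ with $N_d\ge K$ has the following two properties.*

*(i) $W(R^*)\le CN_d$.*

*(ii) Each dyadic box in $R^*$ whose sides are $2^{-q}$ times those of $R$ contains at least $c_qN_d$ distinct in-bag background cases of each type.*

A *cross-section* in direction $j$ is a box in the other $p-1$ coordinates. Call $R$ *flat in direction $j$* if, for every cross-section $\Sigma$ within that of $R^*$, there is a number $\mu_\Sigma$ with $|\mu_\Sigma|\le\sup|m|$ such that
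$$n\Big|\int_{J\times\Sigma}(m-\mu_\Sigma)f\Big|\le1\qquad\text{for all intervals $J$ in the $j$th side of }R^*.$$
This property does not involve the data.

**Lemma 4.** *Outside an event of probability $CK\omega(h)$, every dyadic box $R\ni X$ with $n|R|\le K$ is flat in each direction in which its side is at most $h$.*

**Lemma 5 (barriers).** *For $\epsilon>0$ and $0<\delta\le1/4$, there is $\Lambda\ge1$ with the following property. Let $R$ be flat in direction $j$, with $j$th side $\ell$ and cross-sectional area $\Omega$. Let $J$ be an interval of length $\delta\ell$ in the $j$th side of $R^*$. In the Poisson model, with probability at least $1-\epsilon$, there is a point $\beta\in J$ such that*
$$|S(A)-\mu_\Sigma W(A)|\le\Lambda\sqrt{W(A)}\tag{S.5}$$
*for every box $A=J'\times\Sigma\subset R^*$ with $\beta\in J'$ and $|\Sigma|\ge\delta^p\Omega$.*

**Lemma 6 (no long jumps).** *For $\epsilon>0$, there are $s$ and $N_*$ such that the following event has probability at most $\epsilon$, for all large $n$ and every $d$ with $N_*\le N_d\le\sqrt n$. The event is that one split, in some direction $j$, takes the path of $X$ from level at most $d-s$ to level at least $d$, and $R_{d-s}(X)$ is flat in direction $j$.*

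**Lemma 7 (an interval cannot keep losing).** *Fix a direction $j$ and a dyadic interval $I$ no longer than the side of the cubes $U$. Call a case hidden if it is an in-bag background case with $X_{ij}\in I$. Given $\Lambda,c_2>0$, there are $\pi>0$ and $n_0$ such that, for every $r$, the following event has probability at most $(1-\pi)^r$. The path of $X$ contains nodes $P_1\supset\dots\supset P_r$ such that:*

*(i) predictor $j$ is drawn at each $P_l$, and the chosen split has gain at most $2\Lambda^2$;*

*(ii) with $P_{r+1}=\emptyset$, each $P_l\setminus P_{l+1}$ contains at least $\max\{n_0,c_2W(P_l)\}$ distinct hidden cases whose responses differ from the mean of $P_l$ by at least $c_0$;*

*(iii) $P_r$ contains in-bag cases on both sides of $I$ in coordinate $j$.*

## S.2 Proofs of Main Results

**Proof of Theorem 1.** Fix $\epsilon>0$ and take $s$ and $N_*$ from Lemma 6. Fix $K\ge N_*$, and choose $d$ with $K\le N_d<2K$. Choose $s'$ so that $2^sK\omega(2^{-s'})\le\epsilon$.

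Suppose that $L(X)$ has level at least $d$. Let $P$ be its last ancestor of level less than $d$, and let $j$ be the direction in which $P$ is split.

- If $P$ has level at least $d-s-s'$, then $|P|\le2^{s+s'+1}K/n$ and $W(P)>k_n$. The maximal nodes with these two properties are disjoint, so there are at most $n'/k_n$ of them. Their total volume tends to zero.
- Otherwise, the $j$th side of $R_{d-s}(X)$ is at most $2^{-s'}$. By Lemmas 4 and 6, this case has probability at most $C\epsilon$.

Since $\epsilon$ and $K$ are arbitrary, $n|L(X)|\to\infty$ in probability. Lemma 3 then gives the first assertion.

Now define $\Delta$ with $\psi(Y)$ in place of $Y$, and fix a small $\eta>0$. By (S.4), the event $\Delta(R^*)>\eta N_d$ has probability at most $C/(\eta\sqrt{N_d})$ for each $R$ of level $d$. Apply Lemma 2 and sum over the levels with $N_d\ge K$. Outside an event of probability $C(\eta\sqrt K)^{-1/4}$, we have $\Delta(R_d(X)^*)\le\eta N_d$ at all these levels. If the leaf has one of these levels, then $|\hat\psi(X)-\bar\psi(X)|\le C\eta$. Letting $n$ and then $K$ tend to infinity proves convergence in probability.

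It remains to prove uniform integrability. Put $\rho=n|L(X)|/W(L(X))$. Leaves are nonempty, so $\rho>K$ implies $n|L(X)|>K$. Lemma 3 therefore gives $\mathbb P(\rho>K)\le Ce^{-cK}$. Summing over leaves,
$$\mathbb E\{\hat\psi(X)^2/\rho\}\le n^{-1}\mathbb E\sum_iM_i\psi(Y_i)^2\le C.$$
By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\mathbb E\{|\hat\psi(X)|I_E\}\le C\{\mathbb E(\rho I_E)\}^{1/2}\le C\,\mathbb P(E)^{1/4}.$$
Since $\bar\psi$ is bounded, the proof is complete. □

**Proof of Theorem 2.** Fix $\epsilon>0$ and an integer $q$ as in Lemma 3. Call a direction *wide* if the corresponding side of $L(X)$ has length at least $4\cdot2^{-q}$. We show that, for large $n$, the probability of more than $p-\textit{mtry}$ wide directions is at most $C\epsilon$.

*Step 1: a block of levels contains a split of bounded gain.* Take $s$ and $N_*$ from Lemma 6. Let $\delta\le\min\{1/4,\epsilon/(8p)\}$ be a power of two. Let $T>s+p\log_2(1/\delta)$ be an integer, to be increased in Step 2.

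A *block* is a range of levels $d_0,\dots,d_0+T$ on which $N_*\le N_d\le\sqrt n$. Call it *clean* if $R_{d_0+T}(X)$ is defined and all the boxes $R_d(X)$ of the block are flat in every direction in which the lattice path moves during the block. We discard three events, each of probability at most $\epsilon$ when $n$ is large.

First, discard the event in Lemma 6 with $d=d_0+s$. In a clean block, the first node $Q$ on the path with level above $d_0$ then has level below $d_0+s$. Let $R$ be the box $R_d(X)$ at the level of $Q$, and let $\ell_j$ denote its sides.

Second, discard the event that $X$ lies within $2\delta\ell_j$ of a $j$-face of $Q$ for some $j$. The possible nodes $Q$ in a tree are disjoint, so this event has probability at most $8p\delta$.

Third, for each direction $j$ in which $R$ is flat, we require barriers in both intervals $X_j\pm[\delta\ell_j,2\delta\ell_j]$. Apply Lemma 5 with a sufficiently small failure probability, then (S.3), and then Lemma 2 at each of the fewer than $s$ possible levels. For some $\Lambda$ that does not depend on $T$, the requirement fails with probability at most $\epsilon$.

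Suppose that the block is clean and that none of the three events occurs. Let $P\subset Q$ be the last node on the path that contains both barriers in each flat direction and has the same shape coordinate as $Q$ in each other direction. Its level is below $d_0+T$, so it is split.

The next node on the path cannot change shape in a direction that is not flat, because the block is clean. It must therefore lose a barrier. Thus the cut passes between the two barriers of some flat direction, and each child contains one of them. Every side of $P$ has length at least $2\delta\ell_j$, so (S.5) applies to both children, with the same $\mu_\Sigma$. By (S.1), the gain is at most $2\Lambda^2$. We call $P$ the *quiet node* of the block.

*Step 2: many quiet nodes rule out wide directions.* Work on the event of Lemma 3, with $q+\log_2(1/\delta)$ in place of $q$ and with $K$ no larger than any $N_d$ in the blocks used.

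If $j$ is wide, the $j$th side of the leaf contains three consecutive dyadic intervals of length $2^{-q}$. Let $I$ be the middle one. Over each of the three intervals, a quiet node $P$ contains one of the small dyadic boxes of Lemma 3. Hence, for some $c_1>0$ that does not depend on $T$:

- $P$ contains in-bag cases on both sides of $I$;
- $P$ contains at least $c_1N_{d_0}$ hidden cases whose responses differ from its mean by at least $c_0$;
- $W(P)\le CN_{d_0}$.

Take $T$ so large that $C2^{-T}\le c_1/2$. The quiet node of any later block then contains at most $c_1N_{d_0}/2$ cases. Condition (ii) of Lemma 7 therefore holds with $c_2=c_1/(2C)$, provided that $N_{d_0}$ is large enough.

Choose $r$ with $p2^q(1-\pi)^r\le\epsilon$. If more than $p-\textit{mtry}$ directions are wide, every draw of predictors includes a wide one. If there are also $pr$ quiet nodes, some wide direction is drawn at $r$ of them. By Lemma 7 and a union bound over $j$ and $I$, this has probability at most $\epsilon$.

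*Step 3: there are many quiet nodes.* Put $K_0=K_*k_n$, where $K_*\ge N_*$ is a constant large enough for Step 2. We also require that the event used in Step 2, with $K=K_0$, has probability at least $1-\epsilon$. On that event, if $K_*$ is large, every node on the path with $N_d\ge K_0$ holds more than $k_n$ cases and has unequal responses. Such a node is not a leaf. Hence $R_d(X)$ is defined whenever $N_d\ge K_0$.

Start at the level with $K_0\le N_d<2K_0$. Working toward the root, lay out consecutive *windows* $u=1,\dots,p+1$, where window $u$ consists of $b_u$ blocks. In window $u$,
$$N_d\le K_u:=2K_0\,2^{T(b_1+\dots+b_u)}.$$
Set $b_1=2pr$. Choose $1\ge h_1\ge h_2\ge\cdots$ and the remaining $b_u$ recursively, so that
$$K_u\,\omega(h_u)\le\epsilon,\qquad b_{u+1}=2pr+\lceil4p\log_2(1/h_u)\rceil.\tag{S.6}$$
Assume for now that $K_{p+1}\le\sqrt n$. Discard the events of Lemma 4 for the pairs $(K_u,h_u)$, which have total probability at most $C\epsilon$.

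Say that direction $j$ *disturbs* a block in window $u$ if the lattice path moves in direction $j$ during the block and the $j$th side of $R_{d_0}(X)$ exceeds $h_u$. An undisturbed block is clean.

If $j$ disturbs more than $b_u/(4p)$ blocks of a window $u>1$, its side at the end of that window is at most $h_{u-1}$, by (S.6). It then disturbs no block of windows $u-1,\dots,1$. Thus each direction exceeds this quota in at most one window. Since there are $p+1$ windows, at least three quarters of the blocks in one of them are clean.

By Markov's inequality, outside an event of probability $12(p+1)\epsilon$, the events discarded in Step 1 affect at most a quarter of the blocks in each window. Some window therefore has at least $b_u/2\ge pr$ quiet nodes. Step 2 now gives the desired bound.

*Step 4: the growth of $k_n$.* For fixed $k$, the number $K_{p+1}$ does not depend on $n$, so the conclusion holds. A larger $k$ only prunes the tree. A diagonal argument therefore gives $\bar k_n$, which we choose to serve also for trees grown by $n$ draws from $n-1$ cases.

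If $\omega(h)=O(h^\tau)$, then (S.6) allows $\log(1/h_u)=O(\log K_u)$. It follows that $\log K_{u+1}=O(\log K_u)$, and so $\log K_{p+1}=O(1+\log k_n)$. Thus $K_{p+1}\le\sqrt n$ eventually when $\log k_n=o(\log n)$. □

**Proof of Theorem 3.** Here $X$ has density $f$. By Jensen's inequality, it suffices to treat one tree. By Theorem 1, it then suffices to show that the population leaf mean $\bar m(X)$ converges to $m(X)$ in $L^1$.

In case (A), approximate $m$ by a continuous function $g$. Averaging over a partition is an $L^1(f)$ contraction, so
$$\mathbb E|\bar m(X)-m(X)|\le2\|m-g\|_{L^1(f)}+\mathbb E\sup_{x\in L(X)}|g(x)-g(X)|.\tag{S.7}$$
The first term can be made arbitrarily small, and the second tends to zero by Theorem 2.

In case (B), we first note that, with $0/0=0$,
$$\sup_{\text{boxes }A}\Big|\frac{S(A)^2}{n'W(A)}-\frac{(\int_Amf)^2}{\int_Af}\Big|\xrightarrow{P}0.$$
For boxes with $|A|\ge\eta$, this follows from (S.4). For smaller boxes, the second ratio is at most $C\eta$. The first is at most $\sum_{X_i\in A}M_iY_i^2/n'$, which is uniformly at most $C\eta+o_P(1)$, by truncating $Y^2$ and applying (S.4). Thus gains divided by $n'$ converge uniformly to their population values. Since $k_n/n\to0$, the same uniform convergence and (a.3) show that the largest leaf volume tends to zero in probability.

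Let $v_t$ be the population variance of $m$ in the node of depth $t$ that contains $X$, or in its leaf if that is reached earlier. Fix $\epsilon$ and take $\delta$ from (a.4). The best direction is drawn with probability at least $1/p$, and there are at most $2^t$ nodes at depth $t$. For fixed $t$, therefore,
$$\mathbb Ev_t-\mathbb Ev_{t+1}\ge(\delta/p)\,\mathbb P(v_t\ge\epsilon)-o(1).$$
Summing over $t<t_0$ shows that $\min_{t<t_0}\mathbb Ev_t\le\epsilon+C/(\delta t_0)+o(1)$. Further splitting can only reduce this expectation. Let $n\to\infty$, then $t_0\to\infty$, and then $\epsilon\to0$. □

**Proof of Corollary 1.** A tree that omits case 1 is grown by $n$ draws from the other $n-1$ cases, independently of $X_1$. At least one such tree exists with probability tending to one. The proof of Theorem 3 thus gives $\hat Y_{(1)}-m(X_1)\to0$ in probability.

We finish as Zhang et al. (2020) do. Write $e_i=Y_i-m(X_i)$. For each $\eta>0$, the fraction of cases with $|D_i-e_i|>\eta$ tends to zero in mean. Since $F$ is uniformly continuous, the empirical distribution function of the $D_i$ converges uniformly to $F$ in probability. Hence $F(D_{[n,\gamma]})\to\gamma$ in probability.

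With $\xi_n=\hat m_n(X)-m(X)=o_P(1)$,
$$\mathrm{cov}_n(X)=F(\xi_n+D_{[n,1-\alpha/2]})-F(\xi_n+D_{[n,\alpha/2]})\xrightarrow{P}1-\alpha.$$
Boundedness gives (1). For the symmetric interval, use $|D_i|$ and $|e_i|$. □

**Proof of Corollary 2.** Apply Theorem 1 with $\psi(Y)=I(Y\le y)$, and apply (S.7) with $H(y\mid\cdot)$ in place of $m$. This gives $\mathbb E|\hat H_n(y\mid X)-H(y\mid X)|\to0$ for each $y$.

Monotonicity, and continuity of the limit, turn convergence at rational $y$ into uniform convergence in probability. Consequently $H(\cdot\mid X)$, evaluated at the estimated $\gamma$ quantile, tends to $\gamma$ in probability. This gives (1). □

## S.3 Proofs of the Lemmas

**Proof of Lemma 1.** The case $d=0$ is trivial. For $d\ge1$, the first node of a chain is the root, or a child of a node with two large children, or a node whose level exceeds that of its parent.

Large nodes without large children are disjoint, so there are at most $2^{d+p}$ of them. Nodes with two large children are fewer still. Nodes of level $d'$ whose parents have smaller level are also disjoint, so there are at most $2^{d'+p}$ of those. Summing over $d'<d$ bounds the number of chains.

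Fix a chain and a direction $j$. Consider the small left children produced by splits of its nodes in direction $j$, and let $V$ be their total volume. Their $j$th sides tile an interval that starts at the left face of the first node of the chain.

For $x$ in any of these children, $R_d(x)$ has the same shape. Let its cross-sectional area be $\Omega$, so that its $j$th side is $2^{-d}/\Omega$. Each child has cross-sectional area at least $2^{-p}\Omega$, so the tiled interval has length at most $2^pV/\Omega$. These children therefore meet at most $C(1+2^dV)$ dyadic boxes of that shape.

The same bound holds for right children. The small children of large nodes are disjoint, and they cover the set on which $R_d$ is defined. Summing over chains, directions and sides proves the second claim. □

**Proof of Lemma 2.** We may assume that $\epsilon$ is small. Call $R$ *marked* if $|\mathcal E(R)|>\sqrt\epsilon\,|R|$. This has probability at most $\sqrt\epsilon$. By Lemma 1, unmarked boxes contribute at most $C\sqrt\epsilon$ to the probability in question.

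It is therefore enough to prove the following claim. If the marking of each $R$ is determined by the cases in $R^*$ and has probability at most $\eta$, then $R_d(X)$ is marked with probability at most $C\sqrt\eta$.

Put $t=\lceil4\log_2(1/\eta)\rceil$. If $d\le t$, a union bound over shapes gives the bound $(t+1)^p\eta$.

Otherwise, take a dyadic box $Q$ of level $d-t$. Each of at most $(t+1)^p$ shapes divides $Q$ into $2^t$ dyadic boxes of level $d$. For a fixed shape, each enlarged box $R^*$ meets only a bounded number of the others. By (S.3), markings with disjoint enlargements have covariance at most $C2^{-d}$. The fraction of marked boxes thus has mean at most $\eta$ and variance at most $C2^{-t}\le C\eta^4$.

Mark $Q$ if this fraction exceeds $2\eta$ for some shape. This marking is determined by the cases in $Q^*$. By Chebyshev's inequality, its probability is at most $C(t+1)^p\eta^2$, which is at most $\eta/2$ for small $\eta$. Lemma 1 at level $d-t$ gives
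$$\mathbb P\{R_d(X)\text{ is marked}\}\le\mathbb P\{R_{d-t}(X)\text{ is marked}\}+C(t+1)^p\eta.$$
Repeat with $\eta/2,\eta/4,\dots$ until the union bound applies. The errors sum to at most $C\eta\log^p(1/\eta)\le C\sqrt\eta$. □

**Proof of Lemma 3.** Fix $R$. Each small dyadic box lies in a single cube $U$. The number of its background cases of either type is binomial, with mean at least a constant multiple of $N_d$.

Given the cases, the in-bag indicators are negatively associated and have mean at least $1/2$, so Chernoff bounds apply to them (Dubhashi and Ranjan, 1998). Also, $W(R^*)$ is binomial given the number of cases in $R^*$, which is itself binomial.

The required properties therefore fail with probability at most $C_qe^{-c_qN_d}$. Apply Lemma 2 and sum over levels. □

**Proof of Lemma 4.** Take $g_1,g_2$ as in the definition of $\omega$, and put $u=|mf-g_1|+|f-g_2|$. Let $\mathcal Mu(x)$ be the supremum of the averages of $u$ over boxes that contain $x$. The strong maximal theorem gives $\|\mathcal Mu\|_2\le C\|u\|_2$ (Jessen, Marcinkiewicz and Zygmund, 1935).

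Let $R\ni X$ have $n|R|\le K$ and $j$th side at most $h$. Let $J_*$ be the $j$th side of $R^*$, and let $\mu_\Sigma$ be the $f$-weighted mean of $m$ over $J_*\times\Sigma$. Freeze the $j$th coordinate of $g_1-\mu_\Sigma g_2$ at $X_j$. The resulting function differs from $(m-\mu_\Sigma)f$, in $L^1(R^*)$, by at most
$$\zeta=C(K/n)\{\mathcal Mu(X)+h\,\mathrm{Lip}(g_1)+h\,\mathrm{Lip}(g_2)\}.$$

The integral of $(m-\mu_\Sigma)f$ over $J_*\times\Sigma$ is zero. The frozen function therefore has integral at most $\zeta$ in absolute value over $J_*\times\Sigma$, and hence over every $J\times\Sigma$ with $J\subset J_*$. Thus $R$ is flat if $2n\zeta\le1$. Markov's inequality completes the proof. □

**Proof of Lemma 5.** The construction resembles that of the slow points of Brownian motion (Kahane, 1985). The recursion is of the kind used in fractal percolation (Chayes, Chayes and Durrett, 1988).

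Put $\epsilon'=\min\{\epsilon/3,1/4\}$. The *slab* over an interval $J'$ is the product of $J'$ with the cross-section of $R^*$. Call $J'$ *regular* if its slab has $\Delta\le\Lambda_0\sqrt{n|J'|\Omega}$. By (S.4), we can choose $\Lambda_0$ so that every interval is regular with probability at least $1-\epsilon'$.

Divide $J$ repeatedly into quarters, down to a depth $t$ at which each slab is empty with probability at least $1-\epsilon'$. An interval at depth $t$ is *good* if its slab is empty. An interval at a smaller depth is *good* if it is regular and at least one of its two middle quarters is good.

Disjoint slabs are independent. By induction, each interval fails to be good with probability at most $\epsilon'+(2\epsilon')^2\le2\epsilon'$.

With probability at least $1-\epsilon$, therefore, $J$ is good and the $j$th side $J_{-1}$ of $R^*$ is regular. Choose good intervals $J=J_0\supset\dots\supset J_t$, each a middle quarter of the preceding one. Let $\beta$ be the midpoint of $J_t$. For $0\le l\le t$, its distance from the ends of $J_l$ is at least $|J_l|/4$.

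Now let $A=J'\times\Sigma$ be as in the lemma. If $W(A)=0$, there is nothing to prove. Otherwise $J'\not\subset J_t$. Let $l\ge-1$ be the largest index with $J'\subset J_l$. Since $J'$ contains $\beta$ and leaves $J_{l+1}$,
$$|J'|\ge|J_{l+1}|/4\ge\delta|J_l|/20.$$
Put $\lambda=n'\int_Af$. Regularity of $J_l$ and flatness give
$$|W(A)-\lambda|\le\Lambda_1\sqrt\lambda,\qquad|S(A)-\mu_\Sigma W(A)|\le\Lambda_1\sqrt\lambda+2,$$
where $\Lambda_1$ depends only on $\epsilon$, $\delta$, $p$ and $\mathbb G$. The first inequality implies $\lambda\le2W(A)+\Lambda_1^2$. Since $W(A)\ge1$, the second gives (S.5). □

**Proof of Lemma 6.** It suffices to fix $j$ and suppose that $X$ goes to the left child. Let $P$ be the node that is split, let $R=R_{d-s}(X)$, and let $\ell$ be the $j$th side of $R_d(X)$. The two dyadic boxes have the same cross-section, whose area we denote by $\Omega$. If $R$ is flat, then so is $R_d(X)$, with the same numbers $\mu_\Sigma$. The node $P$ extends at least $(2^{s-1}-1)\ell$ to the right of $X_j$.

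We identify three events that together exclude the jump. In the second and third, we fix $R$ and a point $x\in R$, and we work in the Poisson model. Only points $x$ for which the barrier interval and the intervals $J_l,J_l'$ below lie in $[0,1]$ need be considered.

*A distant starting face.* Consider the chain, defined with respect to level $d$, that contains $P$. We require the left face of its first node to lie below $X_j-2\delta\ell$. For each chain, the points that violate this have volume at most $2\delta\ell\Omega=2\delta2^{-d}$. By Lemma 1, the requirement fails with probability at most $C\delta$. Fix a small $\delta\le1/4$.

*A barrier behind the test point.* We require a barrier $\beta\in[x_j-2\delta\ell,\ x_j-\delta\ell]$ for the dyadic box that contains $x$ and is obtained by halving the $j$th side of $R$ a total of $s$ times. By Lemma 5, the failure probability is as small as we wish if $\Lambda$ is large. Fix such a $\Lambda$. It does not depend on $s$.

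*A large fluctuation ahead of the test point.* For $0\le l\le(s-3)/2$, put
$$n_l=4^lN_d,\qquad J_l=x_j+4^l\ell\,[1,2),\qquad J_l'=x_j+4^l\ell\,[2,3).$$
We require, for every $l$, that the part of $R^*$ between $x_j-2\ell$ and $x_j+3\cdot4^l\ell$ has $W\le Cn_l$. By Chebyshev's inequality, this fails with probability at most $C/N_d$.

Write $Z_\Sigma(J)=S(J\times\Sigma)-\mu_\Sigma W(J\times\Sigma)$. Given $\theta>0$, let $G_l$ be the event that
$$Z_\Sigma(J_l)\ge\theta\sqrt{n_l},\qquad|Z_\Sigma(J_l')|\le C\sqrt{n_l},\qquad W(J_l'\times\Sigma)\ge cn_l\tag{S.8}$$
for all cross-sections $\Sigma$ within that of $R^*$ that have $|\Sigma|\ge2^{-p}\Omega$. We claim that $\mathbb P(G_l)\ge\pi(\theta)>0$ once $N_d$ is large enough in terms of $\theta$. Here $c$ and $C$ do not depend on $\theta$.

To prove the claim, take bounded functions $\phi_U$ with $\int\phi_U\,d\nu_U=0$ and $\int y\,\phi_U(y)\,\nu_U(dy)=1$. On the slab over $J_l$, add the signed measure
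$$n\kappa'\theta'n_l^{-1/2}\phi_U(y)\,dx\,\nu_U(dy)$$
to the Poisson intensity. For large $N_d$, the new intensity lies between zero and twice the old one.

Expected counts do not change, and the mean of each $Z_\Sigma(J_l)$ rises by at least $c\theta'\sqrt{n_l}$. The bound (S.4) holds about the new means. By flatness, $G_l$ therefore has probability at least $1/2$ under the new law when $\theta'=C(1+\theta)$. The likelihood ratio has second moment at most $\exp(C\theta'^2)$ under the old law. The Cauchy–Schwarz inequality gives $\mathbb P(G_l)\ge\frac14\exp(-C\theta'^2)$, which proves the claim.

The events $G_l$ involve disjoint slabs, so they are independent. For any fixed $\theta$ and $l_0$, we can thus make it as likely as we wish that some $G_l$ with $l\ge l_0$ occurs, by taking $s$ and $N_*$ large.

The second and third requirements depend only on $x$ and the cases in $R^*$. By (S.3) and Lemma 2, they also hold for the flat box $R_{d-s}(X)$ and the point $X$, outside an event whose probability is as small as we wish for large $n$.

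*The three events exclude the jump.* Recall the tiling in the proof of Lemma 1. The barrier lies between the starting face of the chain and $X_j$. It therefore lies in the $j$th side of a small left child $A$ of some node $P'\supset P$ of the chain.

Let $\Sigma$ be the cross-section of $P'$, let $\mu$ be its mean, and let $\gamma^2$ be the gain of its split. Put $\eta=|\mu-\mu_\Sigma|$. Since $P'$ has the shape of $P$ and contains $X$, both (S.5) and (S.8) apply to $\Sigma$.

The child $A$ has $j$th side at most $\ell$, so it lies between $X_j-2\ell$ and $X_j+\ell$. Hence $W(A)\le CN_d$. The other child contains $J_l\times\Sigma$ and $J_l'\times\Sigma$, so it holds at least $cN_d$ cases. By (S.1) and (S.5),
$$\gamma\le C(\Lambda+\eta\sqrt{N_d}).\tag{S.9}$$

Predictor $j$ was drawn at $P'$. Apply (S.2) at the two ends of $J$, for $J=J_l$ and for $J=J_l'$. This gives
$$|Z_\Sigma(J)-(\mu-\mu_\Sigma)W(J\times\Sigma)|\le C\gamma\sqrt{n_l}.\tag{S.10}$$
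With $J=J_l'$, (S.8) and (S.10) yield $\eta\sqrt{n_l}\le C(1+\gamma)$. Substituting in (S.9) gives
$$\gamma\le C\Lambda+C2^{-l}(1+\gamma).$$
If $l_0$ is large enough, it follows that $\gamma\le C\Lambda$. With $J=J_l$, (S.8) and (S.10) now yield $\theta\le C\Lambda$.

None of these constants depends on $\theta$ or $s$. We may therefore choose $\theta>C\Lambda$, and then choose $s$ and $N_*$. This is a contradiction. □

**Proof of Lemma 7.** Let $z$ be the midpoint of $I$. For each hidden case, write $X_{ij}=z+\sigma_i|X_{ij}-z|$. Let $\mathcal H$ record everything except the signs $\sigma_i$. It includes the test point, the responses, the labels, the multiplicities, and the predictor draws, which we assign in advance to all possible node addresses. Reflection of $I$ about $z$ preserves the law of a background case. Given $\mathcal H$, the signs are therefore independent and fair.

Call a cut *admissible* if it is in a direction other than $j$, or if it lies between two consecutive values of predictor $j$ that are both to the left of $I$ or both to the right of $I$. Define an auxiliary path that starts at the root, always takes the best admissible cut among the drawn predictors, and follows $X$. It uses the same tie rule as the tree, and it stops when there is no admissible cut. Its nodes, their sets of cases and their admissible gains are $\mathcal H$-measurable.

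Suppose that the event of the lemma occurs. By (iii), every cut on the true path before $P_r$ is admissible. The two paths therefore agree up to $P_r$.

Consider the $r$-tuples of auxiliary nodes that satisfy (i) and (ii), where (i) now refers to admissible gains only. If there are any, choose one, $Q_1\supset\dots\supset Q_r$, whose last node is as early as possible. This choice can be made $\mathcal H$-measurable. On the event of the lemma, the tuple exists and $Q_r$ comes no later than $P_r$. Each $Q_l$ is then a true node whose true gain is at most $2\Lambda^2$.

Let $\mu_l$ be the mean of $Q_l$. By (S.2), the event of the lemma implies
$$\Big|\sum_{X_i\in Q_l,\ X_{ij}<z}M_i(Y_i-\mu_l)\Big|\le\Lambda\sqrt{2W(Q_l)},\qquad l=1,\dots,r.\tag{S.11}$$
The $l$th sum equals an $\mathcal H$-measurable quantity minus $\frac12\sum\sigma_iM_i(Y_i-\mu_l)$, where the last sum is over the hidden cases in $Q_l$.

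Let $t\ge\max\{n_0,c_2W(Q_l)\}$ be the number of hidden cases supplied by (ii), and condition on all other signs. This determines the sums in (S.11) with index greater than $l$. The $t$ remaining signs have coefficients of absolute value at least $c_0/2$. For the $l$th inequality to hold, their signed sum must fall in a given interval of length at most $2\Lambda\sqrt{2t/c_2}$.

Erdős (1945) proved the following. If $t$ real coefficients have absolute value at least one, the number of their signed sums in an open interval of length $2v$, for an integer $v\ge1$, is at most the sum of the $v$ largest binomial coefficients of order $t$.

Here we may take $v\le C'\sqrt t$, where $C'$ depends only on $\Lambda$, $c_0$ and $c_2$. By the central limit theorem for the binomial distribution, the conditional probability of the $l$th inequality is at most $1-\pi$, for some $\pi>0$, once $n_0$ is large. Applying this bound for $l=r,r-1,\dots,1$ shows that (S.11) has probability at most $(1-\pi)^r$. □
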